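# Node-wise error rates and exact conditions for consistency of community detection under degree-corrected stochastic block models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Communities in a network are often estimated by maximizing a modularity or a profile likelihood over all partitions. Zhao, Levina and Zhu proved that a large class of such criteria is consistent under the degree-corrected stochastic block model. They assumed finitely many degree values, a fixed connectivity matrix and an average degree that grows fast enough. In this paper we determine the probability that the maximizer misclassifies any given node. The result is nonasymptotic and holds as soon as the signal-to-noise ratio exceeds a constant. It allows bounded average degree, arbitrarily weak contrast between communities and, for criteria based on edge counts alone, arbitrarily heterogeneous degrees. The upper and lower bounds agree up to a constant factor at every node whose degree parameter is bounded above. They yield necessary and sufficient conditions for both weak and strong consistency. We apply the theory to four standard criteria and show that, in sparse networks, the degree-corrected likelihood is optimal node by node. The main tool is an exchangeability argument that merges a node with randomly chosen members of its estimated community.

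## 1. Introduction

Dividing the nodes of a network into communities is a basic task of network analysis, and many methods do it by optimizing a score over all partitions. Examples are the modularity of Newman and Girvan [16] and the profile likelihood of the degree-corrected block model of Karrer and Newman [12].

Bickel and Chen [6] proposed a common framework for studying such criteria. Zhao, Levina and Zhu [18] extended it to the degree-corrected model; see also the correction [7]. Their Theorem 4.1 gives weak consistency when the average degree $\lambda$ diverges, and strong consistency when $\lambda/\log n\to\infty$. The degree parameters must take finitely many values, and the connectivity matrix is fixed up to scale. The theorem gives no error rate and no converse.

Sharper results have since been obtained for particular methods. One group concerns thresholds for strong consistency. For the standard block model these were found in [1, 2], and Mossel, Neeman and Sly [15] gave a necessary and sufficient condition for two symmetric communities. Cerqueira and Leonardi [8] showed that the block model likelihood attains the first-order threshold. For the degree-corrected likelihood with Poisson edges, Arts [3] gives a sufficient condition at logarithmic degree and leaves the converse open.

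A second group identifies the best average error up to a factor $1+o(1)$ in the exponent, for the standard model [17] and for models with degree variation [10, 11]. The most precise rates we know are those of Zhou and Li [20] and Zhou [19]. They determine the average error up to a constant factor for specially designed refinement algorithms, under the standard block model.

In this paper we obtain that precision for the global maximizer of a general criterion, at each individual node, under the degree-corrected model. Degree parameters may be close to zero or heavy-tailed, the contrast between communities may vanish, and the average degree may range from a large constant to order $n$. In the setting of [18] with a positive connectivity matrix, the result takes a simple form. Each criterion $F$ has an explicit constant $I_F>0$. The expected fraction of errors is of exact order $\lambda^{-1/2}e^{-I_F\lambda}$ for $\lambda$ between a constant and $n^{1/4}$, and strong consistency holds if and only if
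$$I_F\lambda-\log n+\tfrac12\log\log n\to\infty .$$

The difficulty is that the labels of the other nodes depend on the edges of the node under study. Refinement algorithms can be analyzed by leaving that node out [11, 19, 20], but a combinatorial maximizer need not be stable under deletion of a node. We use a different fact: if several nodes receive the same label, the criterion sees only the sum of their rows in the adjacency matrix. Lemma A.4 turns this into a bound on the dependence. It is combined with the exponential tilting of Bahadur and Ranga Rao [4]. As in [19, 20], a preliminary error of the order of the inverse signal-to-noise ratio is what permits constant-factor accuracy.

Section 2 introduces the model and four criteria, and Section 3 states the results for them. Section 4 contains the general theorem, and Section 5 a discussion. Proofs are collected in the Appendix.

## 2. The network model and community detection criteria

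There are $n$ nodes and $K\ge2$ communities. Node $i$ has a label $c_i$ and a degree parameter $\theta_i>0$. Both are nonrandom, and $\sum_i\theta_i=n$. The adjacency matrix $A$ is symmetric, with independent Bernoulli entries for $i\le j$ and
$$\mathbb EA_{ij}=p_{ij}=\rho\,\theta_i\theta_jP_{c_ic_j}.$$
As in [18], loops are allowed. The volume of a set of nodes is $v(U)=n^{-1}\sum_{i\in U}\theta_i$. Put $V_a=\{i:c_i=a\}$ and $\tilde\pi_a=v(V_a)$. We assume throughout that, for a constant $\kappa\in(0,1)$ and a number $\delta\in(0,1]$,
$$\tilde\pi_a\ge\kappa,\qquad |\log P_{ab}|\le\delta/\kappa,\qquad \rho\,\theta_{\max}^2\max_{a,b}P_{ab}\le1-\kappa. \tag{2.1}$$

Everything except $K$ and $\kappa$ may depend on $n$. The number $\delta$ measures the contrast between communities, and a fixed positive $P$ corresponds to $\delta=1$. The last condition only keeps edge probabilities away from one. Define
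$$\lambda=n\rho,\qquad \mu=n^2\rho,\qquad \sigma=\lambda\delta^2,\qquad d_i=\lambda\theta_i,\qquad s_i=\sigma\theta_i .$$
Then $d_i$ is the order of the expected degree of node $i$. The quantities $\sigma$ and $s_i$ are the signal-to-noise ratios of the network and of node $i$.

For a labeling $\mathbf e$, let $O_{kl}(\mathbf e)=\sum_{ij}A_{ij}1\{e_i=k,e_j=l\}$, $O_k=\sum_lO_{kl}$ and $L=\sum_kO_k$. Let $f_k(\mathbf e)$ be the fraction of nodes labeled $k$. The four criteria compared in [18] are the Erdős–Rényi and Newman–Girvan modularities and the two profile likelihoods:
$$Q_{\rm ERM}=\sum_k(O_{kk}-f_k^2L),\qquad Q_{\rm NGM}=\sum_k(O_{kk}-O_k^2/L),$$
$$Q_{\rm BM}=\sum_{kl}O_{kl}\log\frac{O_{kl}}{f_kf_l},\qquad Q_{\rm DCBM}=\sum_{kl}O_{kl}\log\frac{O_{kl}}{O_kO_l}.$$
We also write $\bar P_a=\sum_b\tilde\pi_bP_{ab}$, $P_0=\sum_a\tilde\pi_a\bar P_a$ and $r_{al}=\tilde\pi_lP_{al}/\bar P_a$. The probability vector $r_a$ describes where the edges of a node in community $a$ go.

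## 3. Error rates and consistency of community detection criteria

Let $\hat{\mathbf c}$ be drawn uniformly from the maximizers of a criterion over all $K^n$ labelings. We *align* a labeling $\mathbf e$ by permuting its labels to minimize $v\{i:e_i\ne c_i\}$, and write $\ell(\mathbf e)$ for the minimum. The estimate $\hat{\mathbf c}$ is always aligned. Strong consistency means $\mathbb P(\hat{\mathbf c}=\mathbf c)\to1$. Weak consistency means that $n^{-1}\sum_i1\{\hat c_i\neq c_i\}\to0$ in probability.

The error at a node $i\in V_a$ is governed by *scores* $Y_{ik}$, $k\ne a$. The score $Y_{ik}$ is the linearized gain from moving $i$ to community $k$ when all other labels are correct. Its general definition is (4.2). With $N_{il}=\sum_{j\in V_l}A_{ij}$, the scores of the four criteria are as follows, up to positive factors.

| Criterion | Score $Y_{ik}$ |
|---|---|
| ERM | $N_{ik}-N_{ia}-\lambda P_0(\tilde\pi_k-\tilde\pi_a)$ |
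| NGM | $N_{ik}-N_{ia}-P_0^{-1}(\tilde\pi_k\bar P_k-\tilde\pi_a\bar P_a)\sum_lN_{il}$ |
| BM | $\sum_lN_{il}\log(P_{kl}/P_{al})-\lambda(\bar P_k-\bar P_a)$ |
| DCBM | $\sum_lN_{il}\log(r_{kl}/r_{al})$ |

Each score is a sum of independent terms. Define
$$J_{ik}=-\inf_{t\ge0}\log\mathbb Ee^{tY_{ik}},\qquad J_i=\min_{k\ne c_i}J_{ik},\qquad q_i=\frac{e^{-J_i}}{\sqrt{1+J_i}} .$$
Our theorems assert that there are constants $C$ and $\sigma_0$ such that the following hold whenever $\sigma\ge\sigma_0$.

**(I)** For every node $i$, we have $s_i/C\le J_i\le Cs_i$ and
$$e^{-C(1+\theta_i)}q_i-Ce^{-\sqrt n/C}\ \le\ \mathbb P(\hat c_i\ne c_i)\ \le\ e^{C(1+\theta_i)}q_i+Ce^{-\sqrt n/C}. \tag{3.1}$$

**(II)** As $n\to\infty$, the criterion is weakly consistent if and only if $n^{-1}\sum_ie^{-s_i}\to0$.

**(III)** As $n\to\infty$, the criterion is strongly consistent if and only if $\sum_iq_i\to0$.

For a hub the factor $e^{C\theta_i}$ is unbounded, but it changes the exponent $J_i$ only by a relative amount $O(1/\sigma)$. In this section the constants depend only on $K$ and $\kappa$. We begin with the modularities.

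**Theorem 3.1.** *Conclusions (I)–(III) hold for Newman–Girvan modularity if $P_{ab}-\bar P_a\bar P_b/P_0\le-\kappa\delta$ for all $a\neq b$. They hold for Erdős–Rényi modularity if $\theta_i\equiv1$, $P_{aa}\ge P_0+\kappa\delta$ and $P_{ab}\le P_0-\kappa\delta$ for all $a\ne b$.*

These are the constraints of [18], written on the scale $\delta$. The likelihoods need only identifiability on that scale.

**Theorem 3.2.** *Conclusions (I)–(III) hold for the degree-corrected likelihood if $\|r_a-r_b\|\ge\kappa\delta$ for all $a\neq b$. They hold for the block model likelihood if $\theta_i\equiv1$ and any two rows of $P$ are at distance at least $\kappa\delta$.*

For the degree-corrected likelihood in sparse networks, the exponent has a simple form and cannot be improved. For $i\in V_a$, let $\bar p_i=\max_jp_{ij}$ and
$$J_i^\circ=d_i\bar P_a\,\min_{k\ne a}\Big(1-\min_{0\le t\le1}\sum_lr_{al}^{1-t}r_{kl}^t\Big). \tag{3.2}$$

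**Theorem 3.3.** *Consider the degree-corrected likelihood under the condition of Theorem 3.2, with $\sigma\ge\sigma_0$.*

*(i) We have $|J_i-J_i^\circ|\le Cs_i\bar p_i$. If $\rho\log^2n=O(1)$, then $J_i$ may be replaced by $J_i^\circ$ in (III).*

*(ii) Suppose $\sigma\bar p_i\le1$, and let $k$ attain the minimum in (3.2). Let $\mathbb P'$ be the model in which $(c_i,\theta_i)$ is replaced by $(k,\theta_i\bar P_a/\bar P_k)$. For every test between $\mathbb P$ and $\mathbb P'$, the two error probabilities sum to at least $e^{-C(1+\theta_i)}q_i$.*

Thus even a method that is told all other labels and parameters cannot substantially beat (3.1) under both models.

The lower tail of the degree parameters matters. Take $\theta_i=2i/(n+1)$, a deterministic version of the uniform distribution simulated in Section 5.4 of [18]. For NGM and DCBM, summing (3.1) shows that the expected fraction of errors is of order $1/\sigma$, so it is not exponentially small. Since $s_1$ is bounded, neither criterion is strongly consistent at any density.

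## 4. A general theorem on node-wise error under degree-corrected stochastic block models

Consider a criterion that is invariant under permutations of the labels and has the form
$$Q(\mathbf e)=F\big(O(\mathbf e)/\mu,\ f(\mathbf e)\big).$$
The function $F$ may depend on $n$, so it can be rescaled freely. If $F$ does not depend on its second argument, we assume nothing about $\theta$ beyond (2.1). If it does, we also assume
$$|\log\theta_i|\le\delta/\kappa\quad\text{for all }i. \tag{4.1}$$
This covers the standard block model with any $\delta$, and the model of [18] with $\delta=1$.

Let $S_{ka}(\mathbf e)=v\{i:e_i=k,\ c_i=a\}$. The population version of $O(\mathbf e)/\mu$ is its mean $H(\mathbf e)=S(\mathbf e)PS(\mathbf e)^T$. We measure deviations in units of $\delta$ by setting
$$X(\mathbf e)=\frac{O(\mathbf e)/\mu-H(\mathbf e)}{\delta},\qquad y(\mathbf e)=\frac{f(\mathbf e)-S(\mathbf e)\mathbf 1}{\delta},$$
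except that $y(\mathbf e)=0$ if $F$ does not depend on $f$. Then $Q(\mathbf e)=\Phi(z(\mathbf e))$, where $z=(S,y,X)$ and
$$\Phi(S,y,X)=F(SPS^T+\delta X,\ S\mathbf 1+\delta y).$$
The variable $z$ ranges over the affine space where $S^T\mathbf 1=\tilde\pi$, $\mathbf 1^Ty=0$ and $X=X^T$. Put $z_0=(S(\mathbf c),y(\mathbf c),0)$. Finally, let $\mathrm{kl}(x,m)=x\log(x/m)-x+m$ and $\mathrm{KL}(M,H)=\sum_{kl}\mathrm{kl}(M_{kl},H_{kl})$.

The main condition says that the truth maximizes the population criterion with a linear margin.

**(∗)** For all $\mathbf e$, $\ F(H(\mathbf c),f(\mathbf c))-F(H(\mathbf e),f(\mathbf e))\ge\kappa\,\ell(\mathbf e)$.

There are also two regularity conditions. Here $\omega$ is a fixed nondecreasing function with $\omega(0+)=0$.

**(a)** For all $\mathbf e$ and all symmetric $M$ with nonnegative entries and $\mathrm{KL}(M,H(\mathbf e))\le\kappa\delta^2$,
$$F(M,f(\mathbf e))-F(H(\mathbf e),f(\mathbf e))\le\omega\big(\mathrm{KL}(M,H(\mathbf e))/\delta^2\big).$$

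**(b)** Within distance $\kappa$ of $z_0$, the function $\Phi$ is twice continuously differentiable, with first and second derivatives bounded by $1/\kappa$.

Let $(G,\gamma)$ be the gradient of $F$ at $(H(\mathbf c),f(\mathbf c))$, with $G$ symmetric. For $i\in V_a$ and $k\ne a$, define
$$Y_{ik}=2\delta\sum_j(G_{kc_j}-G_{ac_j})A_{ij}+\delta\lambda(\gamma_k-\gamma_a). \tag{4.2}$$

**Theorem 4.1.** *Assume (2.1), and assume (4.1) if $F$ depends on $f$. If (∗), (a) and (b) hold, then conclusions (I)–(III) hold, with $C$ and $\sigma_0$ depending only on $K$, $\kappa$ and $\omega$.*

We now specialize to the setting of Theorem 4.1 of [18]. There the pairs $(c_i,\theta_i)$ are i.i.d. with $\mathbb P(c_i=a,\theta_i=x_u)=\Pi_{au}$, for finitely many $x_u>0$. Every community has positive probability, $\mathbb E\theta_i=1$, $\rho\to0$, and $P$ and $F$ are fixed.

The population criterion is then a function of the joint distribution of $(e_i,c_i,\theta_i)$. It is assumed to be maximized only at the truth, up to permutation, with a negative derivative in every feasible direction. The function $F$ is Lipschitz (continuity is enough here). We read the smoothness condition as in [7]: $F$ is twice continuously differentiable near the true population point. With $\tilde\pi$, $G$ and $\gamma$ evaluated at that point, put
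$$I_F=\min_{a,u:\,\Pi_{au}>0}\ \min_{k\ne a}\ \sup_{t\ge0}\Big\{x_u\sum_l\tilde\pi_lP_{al}\big(1-e^{2t(G_{kl}-G_{al})}\big)-t(\gamma_k-\gamma_a)\Big\}.$$

**Corollary 4.1.** *In this setting, suppose that $P$ has positive entries and that $\lambda$ exceeds a sufficiently large constant. Then $I_F>0$, and:*

*(i) for $\lambda\le n^{1/4}$ and large $n$, the expected fraction of misclassified nodes lies between two constant multiples of $\lambda^{-1/2}e^{-I_F\lambda}$;*

*(ii) weak consistency holds if and only if $\lambda\to\infty$;*

*(iii) strong consistency holds if and only if $I_F\lambda-\log n+\frac12\log\log n\to\infty$.*

If $P$ has zero entries we do not claim the sharp rates. Our lemmas still give both conclusions of [18] in that case; see the remark after the proof of the corollary.

## 5. Summary and discussion

At every node, the global maximizer of a smooth criterion errs about as often as the linear rule that the criterion would apply if all other labels were known. Once $\sigma\ge\sigma_0$, all criteria satisfying our conditions are weakly consistent for the same degree sequences. They differ in their exponents $J_i$, and hence in when they are strongly consistent. Corollary 4.1(i) also addresses the bounded-degree case raised in [18], provided the degree is a large enough constant.

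Several questions remain. We keep $K$ fixed and known, and we do not identify the smallest possible $\sigma_0$. We do not know the best form of the factor $e^{C\theta_i}$ for hubs. Like those of [18], our results concern exact maximizers and say nothing about computing them.

## Appendix

Throughout, $C$ is a constant depending only on $K,\kappa,\omega$, which may change from line to line. The symbol $\asymp$ means equality up to such constants. We enlarge $\sigma_0$ finitely many times. Since $\theta_{\max}\ge1$, condition (2.1) gives
$$\theta_{\max}/n\le\theta_{\max}^2/n\le C/\lambda\le C/\sigma. \tag{A.1}$$

Write $W=A-\mathbb EA$ and $\tilde W_{ij}=W_{ij}/(1-p_{ij})$. Let $W(U,U')=\sum_{i\in U,j\in U'}W_{ij}$, and define $A(U,U')$ likewise. Put
$$\Xi_i=\sum_l|W(i,V_l)|,\qquad D_i(\mathbf e)=\max_{l\ne b}\big|W\big(i,\{m\ne i:e_m=l,\ c_m=b\}\big)\big|,$$
$$D_i=D_i(\hat{\mathbf c}),\qquad \eta=\sigma^{-1}+n^{-1/4}\sigma^{-1/2}.$$
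To break ties, we order all labelings uniformly at random, independently of $A$, and take the first maximizer. Ties in alignment are broken by a fixed rule.

We use three known results.

- **Berry–Esseen.** A sum of independent variables bounded by $C$, with variance $V$, is within $C/\sqrt V$ in Kolmogorov distance of the normal law with the same mean and variance.
- **Poisson approximation [13].** The total variation distance between a sum of independent Bernoulli$(\alpha_j)$ variables and Poisson$(m)$ is at most $\sum\alpha_j^2+|\sum\alpha_j-m|$. It is therefore at most $m\max\alpha_j+2|\sum\alpha_j-m|$.
- **Spectral norm [5, Corollary 3.12 and Remark 3.13].** Suppose a symmetric $n\times n$ matrix has independent centered entries on and above the diagonal, bounded by $C$, and the variances in each row sum to at most $V$. Then its norm exceeds $C\sqrt V+x$ with probability at most $ne^{-x^2/C}$.

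The first lemma gives a preliminary bound on the misclassified volume. Uniform control in Kullback–Leibler divergence follows an idea in [9].

**Lemma A.1.** *There is an event $\mathcal G$, determined by $A$, with $\mathbb P(\mathcal G^c)\le Ce^{-\sqrt n}$, on which*
$$|W(U,U')|\le C\big(\sqrt{n\mu\,v(U)}+n\big)\quad\text{for all }U,U', \tag{A.2}$$
$$\|X(\mathbf c)\|\le Cn^{-1/4}\sigma^{-1/2},\qquad \|\tilde W\|\le C\sqrt{n/\theta_{\max}}. \tag{A.3}$$
*On $\mathcal G$, every maximizer $\mathbf e$ has $\ell(\mathbf e)\le C/\sigma$. Moreover, $\|z(\mathbf e')-z_0\|\le C\eta$ for every $\mathbf e'$ that differs from an aligned maximizer in at most one node.*

*Proof.* If $Z$ is a sum of independent $[0,1]$-valued variables, Chernoff's bound gives $\mathbb P(\mathrm{kl}(Z,\mathbb EZ)\ge x)\le2e^{-x}$. Apply this to $Z=A(U,U')/2$, with $x=3n$ for all $4^n$ pairs of sets, and with $x=\sqrt n$ for the pairs $(V_a,V_b)$. Since $\mathrm{kl}(x,m)\ge(\sqrt x-\sqrt m)^2$, we have
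$$|x-m|\le2\sqrt{m\,\mathrm{kl}(x,m)}+\mathrm{kl}(x,m). \tag{A.4}$$
This yields (A.2), the bound on $X(\mathbf c)$, and $\mathrm{KL}(O(\mathbf e)/\mu,H(\mathbf e))\le C\delta^2/\sigma$ for all $\mathbf e$.

The row variances of $\tilde W$ sum to at most $C\lambda\theta_{\max}\le Cn/\theta_{\max}$, and $n/\theta_{\max}\ge\sqrt n/C$. The spectral norm bound therefore gives the rest of (A.3).

If $v\{j:e_j\ne c_j\}=\epsilon$, then (A.2) and, where relevant, (4.1) give
$$\|S(\mathbf e)-S(\mathbf c)\|+\|y(\mathbf e)-y(\mathbf c)\|\le C\epsilon,\qquad \|X(\mathbf e)-X(\mathbf c)\|\le C\big(\sqrt{\epsilon/\sigma}+1/\sigma\big). \tag{A.5}$$
Let $\mathbf e$ be an aligned maximizer, and write $\psi=(S,y)$. By (∗) and $Q(\mathbf e)\ge Q(\mathbf c)$,
$$\kappa\epsilon\le\big[\Phi(\psi(\mathbf e),X(\mathbf e))-\Phi(\psi(\mathbf e),0)\big]-\big[\Phi(\psi(\mathbf c),X(\mathbf c))-\Phi(\psi(\mathbf c),0)\big].$$
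By (a) and (b), the right side is at most $\omega(C/\sigma)+C\sigma^{-1/2}$. For large $\sigma_0$, (A.5) then places $z(\mathbf e)$ well inside the ball in (b).

Now (b) bounds the same right side by $C\|X(\mathbf e)-X(\mathbf c)\|+C\epsilon\|X(\mathbf c)\|$. Hence $\epsilon\le C(\sqrt{\epsilon/\sigma}+1/\sigma)$, that is, $\epsilon\le C/\sigma$. The last claim follows from (A.1), (A.3) and (A.5). ∎

In the next three lemmas, fix $i\in V_a$ and $k\ne a$. Write $Y=Y_{ik}$ and $g_l=2\delta(G_{kl}-G_{al})$. Since $\nabla_X\Phi(z_0)=\delta G$, we have $|g_l|\le C$. Let $\mathbf e^k$ denote $\mathbf e$ with the label of $i$ set to $k$.

**Lemma A.2.** *If $z(\mathbf e^k)$ and $z(\mathbf e^a)$ are within distance $r\le\kappa$ of $z_0$, then*
$$\big|\mu\delta\{Q(\mathbf e^k)-Q(\mathbf e^a)\}-Y\big|\le C\{1+D_i(\mathbf e)+r\delta d_i+r\Xi_i\}.$$
*Also, $-\mathbb EY\asymp\delta d_i$.*

*Proof.* Let $\mathbf u_k$ be the $k$th coordinate vector, $\mathbf u=\mathbf u_k-\mathbf u_a$, and $\Delta=z(\mathbf e^k)-z(\mathbf e^a)$. Its components are
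$$\Delta S=\frac{\theta_i}{n}\mathbf u\mathbf u_a^T,\qquad \Delta y=\frac{1-\theta_i}{n\delta}\mathbf u\ \ (\text{or }0),\qquad \mu\delta\,\Delta X=\mathbf u\xi^T+\xi\mathbf u^T+O(1+D_i(\mathbf e)),$$
where $\xi_l=W(i,V_l)$. Thus
$$\mu\delta\|\Delta\|\le C\{1+D_i(\mathbf e)+\delta d_i+\Xi_i\}. \tag{A.6}$$
By the chain rule, the $(S,y)$ components contribute exactly $\mathbb EY$ to $\mu\delta\,\nabla\Phi(z_0)\cdot\Delta$. The $X$ component contributes $Y-\mathbb EY+O(1+D_i(\mathbf e))$. Along the segment between the two points, the gradient is within $Cr$ of $\nabla\Phi(z_0)$. This proves the first claim and the bound $|\mathbb EY|\le C\delta d_i$.

Apply (∗) to $\mathbf c^k$, for which $\ell=\theta_i/n$, and expand to second order. This gives $\mathbb EY\le-\kappa\delta d_i+C\delta d_i\theta_i/n$. The last term is negligible by (A.1). ∎

Let $\Lambda(t)=\log\mathbb Ee^{tY}$ and $d\mathbb P_t=e^{tY-\Lambda(t)}d\mathbb P$. Under $\mathbb P_t$ the edges remain independent, and only those at $i$ change their law.

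**Lemma A.3.** *We have $\max_l|g_l|\ge1/C$. There is a constant $T\ge1$ such that $\Lambda(T\delta)\ge s_i$, $\delta\Lambda'(T\delta)\ge s_i/T$, and $\Lambda''\asymp d_i$ on $[0,T\delta]$. The function $\Lambda$ is minimized at a point $t_0\in(0,T\delta)$ with $t_0\asymp\delta$, and $J_{ik}\asymp s_i$. There is a constant $x_0$ such that, for $t\in[0,T\delta]$ and every interval $I$ of length one,*
$$\mathbb P_t(\delta Y\in I)\le Cs_i^{-1/2},\qquad\text{and}\qquad \mathbb P_t\big(\delta|Y-\Lambda'(t)|\le x_0\big)\ge s_i^{-1/2}\ \text{ if }s_i\ge x_0^2. \tag{A.7}$$

*Proof.* Choose $j\in V_k$. Put $\theta'=\theta_j$ if $F$ depends on $f$, and $\theta'=\theta_i$ otherwise. Let $\tilde{\mathbb P}$ give the edges at $i$ the probabilities $\tilde p_m=\rho\theta'\theta_mP_{kc_m}$.

In both cases $\tilde{\mathbb E}Y=-(\theta'/\theta_j)\mathbb EY_{ja}\ge\delta d_i/C$, by Lemma A.2. Also $|\tilde p_m-p_{im}|\le C\delta p_{im}$. Hence $\delta d_i/C\le\tilde{\mathbb E}Y-\mathbb EY\le C\delta d_i\max_l|g_l|$, which is the first claim.

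The Kullback–Leibler divergence of $\tilde{\mathbb P}$ from $\mathbb P$ is at most $\sum_m(\tilde p_m-p_{im})^2/\{p_{im}(1-p_{im})\}\le Cs_i$. Jensen's inequality gives $\Lambda(t)\ge t\delta d_i/C-Cs_i$. This determines $T$, and the bound on $\Lambda'(T\delta)$ follows by convexity.

For $t\in[0,T\delta]$, the probabilities $p_m=\mathbb P_t(A_{im}=1)$ satisfy
$$|p_m-p_{im}|\le C\delta p_{im},\qquad p_m\asymp p_{im},\qquad 1-p_m\asymp1. \tag{A.8}$$
So $\Lambda''\asymp d_i$. Together with $-\Lambda'(0)\asymp\delta d_i$, this gives the claims about $t_0$ and $J_{ik}$. Under $\mathbb P_t$, the variable $\delta Y$ has variance of order $s_i$. The Berry–Esseen bound gives (A.7) once $x_0$ is large enough. ∎

The next lemma is the main step. It controls the edges from $i$ to the misclassified nodes, even when the score of $i$ is atypical. The marking used in the proof is related to the extraction of a Bernoulli part in local limit theory [14].

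**Lemma A.4.** *For every $T'\ge1$ there is $C'=C'(K,\kappa,\omega,T')$ with the following property. If $\sigma\ge C'$, $0\le t\le T\delta$ and $\delta\le u\le T'$, then for every interval $I$ of length one,*
$$\mathbb E_t\big[e^{uD_i}1_{\mathcal G}\big]\le e^{C'(1+\theta_iu^2/\delta^2)},\qquad \mathbb E_t\big[e^{uD_i}1_{\mathcal G}1\{\delta Y\in I\}\big]\le s_i^{-1/2}e^{C'(1+\theta_iu^2/\delta^2)} .$$

*Proof.* Let $p_m$ be as in (A.8). Fix a label $k'$, labels $l\ne b$, and a sign $\varsigma=\pm1$. Put
$$U=\{m\ne i:\hat c_m=l,\ c_m=b\},\qquad w=\sum_{m\in U}(A_{im}-p_m),\qquad \mathcal E=\mathcal G\cap\{\hat c_i=k',\ \varsigma w\ge0\}.$$
On $\mathcal G$ we have $v(U)\le C/\sigma$, so
$$\sum_{m\in U}p_m\le C\theta_i/\delta^2,\qquad |w-W(i,U)|\le C\theta_i/\delta. \tag{A.9}$$
There are boundedly many choices of $(k',l,b,\varsigma)$. It therefore suffices to prove both bounds with $e^{u|w|}1_{\mathcal E}$ in place of $e^{uD_i}1_{\mathcal G}$.

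*Step 1: merge $i$ with random partners.* Nodes with $\theta_j<\kappa/4$ have total volume less than $\kappa/4$. By (A.1), we can thus fix a set $V^*\subset V_{k'}\setminus\{i\}$ with $\kappa/4\le v(V^*)\le\kappa/2$ whose members all have $\theta_j\ge\kappa/4$.

Let $h=1/\{C(1+\theta_i)\}$, with $C$ so large that $hp_m/p_{jm}\le1$ and $h(1-p_m)/(1-p_{jm})\le1$ for all $j\in V^*$ and all $m$. Let $\Gamma\ge1$ be a constant to be chosen in terms of $T'$. Form a set $B$, independently of everything else, by including each $j\in V^*$ independently with probability
$$\tau_j=\Gamma\theta_j/(hn).$$
By (A.1), $\tau_j\le C\Gamma/\lambda\le1/2$. Put $\bar B=B\cup\{i\}$.

For $j\in B$ and $m\notin\bar B$, independently *mark* the entry $A_{jm}$. The marking probability is $hp_m/p_{jm}$ if the entry equals 1, and $h(1-p_m)/(1-p_{jm})$ if it equals 0. Given $B$, each such entry is marked with probability $h$, and a marked entry is Bernoulli$(p_m)$, exactly like $A_{im}$. Let $\bar A_m$ be the average of $A_{im}$ and the marked entries in column $m$.

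Let $\mathcal F$ be generated by $B$, the tie-breaking order, the positions of the marks, the averages $\bar A_m$, and all edge variables that do not enter these averages. By exchangeability, given $\mathcal F$ the variables $A_{im}$, $m\notin\bar B$, are independent Bernoulli$(\bar A_m)$.

Let $\mathbf c^B$ be the first maximizer of $Q$ among labelings that are constant on $\bar B$, aligned. For such labelings, the edges between $\bar B$ and its complement enter $O(\mathbf e)$ only through the totals $\sum_{j\in\bar B}A_{jm}$. These totals are $\mathcal F$-measurable. Hence so are $\mathbf c^B$ and
$$U^B=\{m\notin\bar B:c^B_m=l,\ c_m=b\},\qquad \Sigma=\sum_{m\in U^B}\bar A_m .$$
Put $x=2\varsigma u$. Choose $C_0=C_0(T')$ such that $e^x-1\le x+(C_0-1)x^2$, and define
$$Z=x\sum_{m\in U^B}A_{im}-(x+C_0x^2)\Sigma .$$
Then
$$\mathbb E_t[e^Z\mid\mathcal F]\le e^{-x^2\Sigma}\le1. \tag{A.10}$$

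*Step 2: localize the score.* We show that
$$\mathbb E_t\big[e^Z1\{\delta Y\in I\}\big]\le C(hs_i)^{-1/2}. \tag{A.11}$$
Condition on $B$. If $B$ is empty, then $Z\le0$ and (A.7) applies.

Otherwise, choose $b^*$ with $|g_{b^*}|\ge1/C$, and let $\mathcal V=\sum_{m\in V_{b^*}\setminus\bar B}\bar A_m(1-\bar A_m)$. The terms are independent. A column contains a mark with probability at least $h$, so its term has mean at least $hp_m(1-p_m)/2$. Since $v(V_{b^*}\setminus\bar B)\ge\kappa/4$, the mean of $\mathcal V$ is at least $4\nu$, where $\nu=hd_i/C$. There are three cases.

- The event $\mathcal V<2\nu$ has probability at most $e^{-\nu/2}$. By (A.10), it contributes at most that much to (A.11).
- The event $\Sigma\ge\nu$ contributes at most $e^{-\delta^2\nu}$, again by (A.10).
- Suppose $\mathcal V\ge2\nu$ and $\Sigma<\nu$. Condition on $\mathcal F$ and on all $A_{im}$ except those with $m\in V_{b^*}\setminus(\bar B\cup U^B)$. This fixes $Z$. The sum of the remaining variables has variance at least $\mathcal V-\Sigma\ge\nu$, so its atoms have mass at most $C/\sqrt\nu$. At most $C/\delta$ of its values put $\delta Y$ in $I$. By (A.10), the contribution is at most $C/(\delta\sqrt\nu)$.

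Each contribution is at most $C/(\delta\sqrt\nu)$, which proves (A.11).

*Step 3: average over the partners.* Now fix $A$ and the tie-breaking order so that $\mathcal E$ holds. Only $B$ and the marks remain random. Let $V'=\{j\in V^*:\hat c_j=k'\}$. Since $v(V^*\setminus V')\le C/\sigma$, the event $B\subset V'$ has probability
$$\prod_{j\in V^*\setminus V'}(1-\tau_j)\ge e^{-C\Gamma(1+\theta_i)}. \tag{A.12}$$
On this event $\hat{\mathbf c}$ is constant on $\bar B$, so $\mathbf c^B=\hat{\mathbf c}$. The nodes of $V'$ are correctly labeled, so $U^B=U$. Let $\mathbb E'$ denote expectation conditional on $B\subset V'$. Under it, the members of $V'$ are still included independently with probabilities $\tau_j$.

For $m\in U$, write
$$\bar A_m=\frac{A_{im}+N^1}{1+N^0+N^1},$$
where $N^1$ and $N^0$ count the marked ones and zeros in column $m$. These two counts are independent, because they involve disjoint sets of nodes $j$. Each is a sum of independent Bernoulli variables with parameters at most $C\Gamma/\lambda$. For $N^1$, all the parameters equal
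$$\alpha_m=\frac{\Gamma p_m}{\lambda\theta_mP_{k'b}}\le\frac{C\Gamma\theta_i}{n}.$$
Put $\Gamma'=\Gamma v(V')\ge\Gamma\kappa/8$ and $\zeta_m=n^{-1}\sum_{j\in V'}\theta_j\tilde W_{jm}$. Direct calculation gives
$$\mathbb E'N^1=\Gamma'p_m+\alpha_mW(V',m),\qquad \mathbb E'N^0=(1-p_m)(\Gamma'-\Gamma\zeta_m).$$

Suppose $N^1$ and $N^0$ were independent Poisson variables with means $\Gamma'p_m$ and $\Gamma'(1-p_m)$. Then $N^1$ would be binomial given $N^0+N^1$, and the mean of $\bar A_m$ would be
$$p_m+\beta(A_{im}-p_m),\qquad \beta=(1-e^{-\Gamma'})/\Gamma'\le C/\Gamma .$$
Replace first $N^1$ and then $N^0$ by these Poisson variables. In the second replacement, $\bar A_m=0$ unless $A_{im}+N^1\ge1$, which has probability at most $A_{im}+\Gamma'p_m$. The Poisson approximation bound gives
$$\big|\mathbb E'\bar A_m-p_m-\beta(A_{im}-p_m)\big|\le C_\Gamma\Big\{\frac{\theta_i}{n}|W(V',m)|+(A_{im}+p_m)\Big(\frac1\lambda+|\zeta_m|\Big)\Big\},$$
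where $C_\Gamma$ may also depend on $\Gamma$.

We sum this over $m\in U$, using three bounds.

- Splitting $U$ by the sign of $W(V',m)$ and applying (A.2) gives $\sum_{m\in U}|W(V',m)|\le Cn/\delta$.
- By (A.3), $\|\zeta\|_2\le\|\tilde W\|\sqrt{n\theta_{\max}}/n\le C$.
- By (A.9), $R:=\sum_{m\in U}(A_{im}+p_m)\le|w|+C\theta_i/\delta^2$.

The Cauchy–Schwarz inequality now gives, for $\sigma$ large in terms of $\Gamma$,
$$\Big|\mathbb E'\Sigma-\sum_{m\in U}p_m\Big|\le\beta|w|+C_\Gamma\Big(\frac{\theta_i}\delta+\frac R\lambda+\sqrt R\Big)\le\frac{C|w|}{\Gamma}+C_\Gamma\Big(1+\frac{\theta_i+\sqrt{\theta_i}}{\delta}\Big).$$
On the other hand,
$$\mathbb E'Z=2u|w|-C_0x^2\sum_{m\in U}p_m-(x+C_0x^2)\Big(\mathbb E'\Sigma-\sum_{m\in U}p_m\Big).$$
We have $|x+C_0x^2|\le2u(1+2C_0T')$. Choose $\Gamma$, depending on $T'$, so that $|x+C_0x^2|\,C/\Gamma\le u$. Using (A.9) and $\delta\le u\le T'$, we obtain $\mathbb E'Z\ge u|w|-C'(1+\theta_iu^2/\delta^2)$.

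By (A.12) and Jensen's inequality, after enlarging $C'$,
$$\mathbb E_t[e^Z\mid A,\text{order}]\ge1_{\mathcal E}\,e^{u|w|-C'(1+\theta_iu^2/\delta^2)}.$$
Combine this with (A.10) and (A.11), and note that $h^{-1/2}\le e^{C(1+\theta_i)}$. ∎

**Proof of Theorem 4.1.** Lemma A.3 gives $J_i\asymp s_i$. Put $b_i=1+\eta s_i\ge1+\theta_i$. We prove (3.1) with $b_i$ in place of $1+\theta_i$, which is enough. Indeed, if $s_i\le\sqrt n$, then $b_i\le2(1+\theta_i)$. If $s_i>\sqrt n$, then $e^{Cb_i}q_i\le Ce^{-\sqrt n/C}$, because $\eta\le2\sigma_0^{-1/2}$ is small.

By Bernstein's inequality, there is a constant $C_1$ such that
$$\mathbb P(\Xi_i>C_1\delta d_i)\le Ce^{-J_i-s_i}. \tag{A.13}$$
Let $\mathcal G_i=\mathcal G\cap\{\Xi_i\le C_1\delta d_i\}$. By Lemmas A.1 and A.2, there is a constant $C_2$ such that on $\mathcal G_i$
$$\big|\mu\delta^2\{Q(\hat{\mathbf c}^k)-Q(\hat{\mathbf c}^a)\}-\delta Y_{ik}\big|\le C_2(b_i+\delta D_i). \tag{A.14}$$

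*Step 1: the upper bound.* The bound is trivial if $s_i<1$, so assume $s_i\ge1$. On $\mathcal G_i\cap\{\hat c_i=k\}$, (A.14) gives $\delta Y\ge-C_2(b_i+\delta D_i)$. Since $t_0\asymp\delta$, on this event
$$e^{-t_0Y}\le e^{-\delta|Y|/C}\,e^{Cb_i+C\delta D_i}.$$
Change measure to $\mathbb P_{t_0}$ and split according to the integer part of $\delta Y$. Lemma A.4 with $u=C\delta$ gives
$$\mathbb P(\mathcal G_i,\ \hat c_i=k)=e^{-J_{ik}}\,\mathbb E_{t_0}\big[e^{-t_0Y}1_{\mathcal G_i}1\{\hat c_i=k\}\big]\le s_i^{-1/2}e^{-J_{ik}+Cb_i}\sum_{m\in\mathbb Z}e^{-|m|/C}.$$
Sum over $k\ne a$ and add $\mathbb P(\mathcal G_i^c)$.

*Step 2: the lower bound when $s_i\ge s_*$, for a large constant $s_*$.* Choose $k$ with $J_{ik}=J_i$. For a constant $M$ to be fixed, let $x=C_2(1+M)b_i+x_0+1$. We have $b_i/s_i\le1/s_*+\eta$. If $s_*$ and $\sigma_0$ are large in terms of $M$, Lemma A.3 therefore provides $t\in[t_0,T\delta]$ with $\delta\Lambda'(t)=x$. Let
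$$E=\{|\delta Y-x|\le x_0\}\setminus\big(\mathcal G\cap\{\delta D_i>Mb_i\}\big).$$
By (A.7) and Lemma A.4 with $u=\delta$,
$$\mathbb P_t(E)\ge s_i^{-1/2}\big\{1-(2x_0+1)e^{(C-M)b_i}\big\}\ge\tfrac12s_i^{-1/2}$$
for a suitable $M$. Since $\Lambda(t)\ge-J_i$, it follows that $\mathbb P(E)\ge s_i^{-1/2}e^{-J_i-Cb_i}$.

On $E\cap\mathcal G_i$, (A.14) gives $Q(\hat{\mathbf c}^k)>Q(\hat{\mathbf c}^a)$, so $\hat c_i\ne a$. For large $s_*$ and $\sigma_0$, the probability in (A.13) is at most $\mathbb P(E)/2$. The lower bound follows.

*Step 3: the lower bound when $s_i<s_*$.* Under (4.1) this case does not occur for large $\sigma_0$, so $F$ depends on $O$ only. We need a constant lower bound, up to the term $\mathbb P(\mathcal G^c)$.

Suppose first that $d_i\ge d_*$, a large constant. We have $\mathbb EY\ge-C\sqrt{s_*d_i}$ and $\operatorname{Var}Y\asymp d_i$. By Berry–Esseen, $\mathbb P(Y\ge\sqrt{d_i})\ge2\varepsilon$, where $\varepsilon>0$ depends on $s_*$ but not on $d_*$.

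Take $M\ge\sqrt{s_*}$ and $d_*,\sigma_0\ge M^2$. Lemma A.4 with $t=0$, $T'=1$ and $u=M/\sqrt{d_i}$ gives $\mathbb P(\mathcal G,\ D_i\ge x\sqrt{d_i})\le Ce^{-Mx}$ for all $x>0$. Also $\delta d_i\le\sqrt{s_*d_i}$ and $\mathbb E\Xi_i\le C\sqrt{d_i}$. Choose $M$ large, and then $d_*$ and $\sigma_0$. The probability that $\mathcal G$ holds and the error bound of Lemma A.2, with $\mathbf e=\hat{\mathbf c}$ and $r=C\eta$, reaches $\sqrt{d_i}$ is then at most $\varepsilon$. Hence $\mathbb P(\hat c_i\ne a)\ge\varepsilon-\mathbb P(\mathcal G^c)$.

If $d_i<d_*$, then row $i$ of $A$ is zero with probability at least $e^{-Cd_*}$. In that case $Q$ does not depend on $e_i$. On $\mathcal G$, the permutation that aligns a maximizer does not depend on $e_i$ either, by Lemma A.1. So $\hat c_i$ is uniform given $A$, and is wrong with probability at least $1/2$. This completes the proof of (I).

*Step 4: weak consistency, and sufficiency in (III).* For large $\sigma_0$, (I) gives
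$$C^{-1}e^{-Cs_i}-Ce^{-\sqrt n/C}\le\mathbb P(\hat c_i\ne c_i)\le Ce^{-s_i/C}+Ce^{-\sqrt n/C}. \tag{A.15}$$
The relation $n^{-1}\sum_ie^{-xs_i}\to0$ holds either for all $x>0$ or for none. This proves (II).

Suppose $\sum_iq_i\to0$. At least half of the nodes have $\theta_i\le2$, so $\sigma\ge(\log n)/C$. By (A.15), for a large constant $C_3$ the nodes with $s_i>C_3\log n$ contribute $o(1)$ expected errors. The other nodes have bounded $\theta_i$, and contribute at most $C\sum_iq_i+o(1)$ by (I). Strong consistency follows.

*Step 5: necessity in (III).* We use a second moment argument on single-node moves, in the spirit of [15]. Assume strong consistency. By (A.15), $\min_is_i\to\infty$. Nodes with $s_i>n^{1/4}$ contribute $o(1)$ to $\sum_iq_i$, so we consider only the others. Let $q$ be the sum of $q_i$ over them.

For each such node, let $Y_i=Y_{ik}$ with $J_{ik}=J_i$. On $\mathcal G_i$, Lemma A.2 applies to $\mathbf e=\mathbf c$ with $r=Cn^{-1/4}$, by (A.1), (A.3) and (A.6). Its error bound is at most $C_4/\delta$ for a constant $C_4$. We take $C_4\ge2\bar g$, where $\bar g$ is a constant bounding all the $|g_l|$. Define
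$$E_i=\{\delta Y_i>C_4,\ \Xi_i\le C_1\delta d_i\}.$$
On $E_i\cap\mathcal G$, the labeling $\mathbf c$ is not a maximizer.

Tilt to $\delta\Lambda'(t)=C_4+x_0+1$ and use (A.7) and (A.13). This gives $\mathbb P(E_i)\ge q_i/C$ for large $n$. Tilting to $t_0$ and summing the first bound of (A.7) over unit intervals gives $\mathbb P(E_i)\le\mathbb P(Y_i\ge0)\le Cq_i$.

For $j\ne i$, let $Y_i^{(j)}$ be $Y_i$ with the term containing $A_{ij}$ removed. Then $E_i\subset\{Y_i^{(j)}\ge\bar g\}\subset\{Y_i\ge0\}$, and $Y_i^{(j)}$ is independent of $Y_j^{(i)}$. Hence $\mathbb P(E_i\cap E_j)\le Cq_iq_j$. By Cauchy–Schwarz, $\mathbb P(\bigcup_iE_i)\ge q/\{C(1+q)\}$. Strong consistency therefore forces $q\to0$. ∎

**Proof of Corollary 4.1.** The empirical distribution of $(c_i,\theta_i)$ is within $n^{-1/4}$ of $\Pi$, except with probability $Ce^{-\sqrt n/C}$. Condition on such a configuration, and let $\bar\theta$ be the average of the $\theta_i$. Replace $\theta_i$ by $\theta_i/\bar\theta$, $\rho$ by $\rho\bar\theta^2$, and $F(M,\cdot)$ by $F(\bar\theta^2M,\cdot)$.

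With $\delta=1$ and a small fixed $\kappa$, conditions (2.1), (4.1) and (b) hold for large $n$. Condition (a) follows from (A.4) and the uniform continuity of $F$ on compact sets. The derivative of the population criterion for moving mass of type $(a,u)$ to a label $k\ne a$ is negative at the truth. By continuity, it is bounded away from zero nearby. This gives (∗) when $\ell(\mathbf e)$ is small. Compactness and uniqueness of the maximizer give (∗) otherwise. So Theorem 4.1 applies, uniformly over these configurations.

For a node of type $(a,u)$, the function $-\Lambda(t)/\lambda$ equals the expression in braces in the definition of $I_F$, up to $O(\rho+n^{-1/4})$, uniformly on $[0,T]$. Both functions are concave, vanish at $0$, and are negative at $T$ by Lemma A.3. Therefore
$$\min_iJ_i=\lambda\{I_F+O(\rho+n^{-1/4})\},$$
and $I_F>0$. Each type with $\Pi_{au}>0$ has of order $n$ nodes. Hence $\sum_iq_i\asymp n\lambda^{-1/2}e^{-I_F\lambda}$ for $\lambda\le n^{1/4}$, while both sides tend to zero for larger $\lambda$. The three claims follow from (I)–(III). ∎

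*Remark.* Suppose that $P$ has zero entries in this setting. Lemmas A.1 and A.2 do not use positivity here, so weak consistency holds when $\lambda\to\infty$. If $\lambda/\log n\to\infty$, then with probability tending to one, $\max_i\Xi_i=o(\lambda)$ and $\|W\|\le C\sqrt\lambda$. Let $\mathcal M$ be the set of misclassified nodes. Lemma A.2 forces $D_i\ge\lambda/C$ for every $i\in\mathcal M$. The norm bound gives $\sum_{i\in\mathcal M}D_i^2\le C\lambda|\mathcal M|$. So $\mathcal M$ is empty.

**Proof of Theorems 3.1 and 3.2.** We verify the conditions of Theorem 4.1, possibly with a smaller $\kappa$. A subscript $+$ denotes summation. Up to positive factors and terms that do not depend on $\mathbf e$, the criteria ERM, NGM, BM and DCBM correspond respectively to the following functions $F_0(M,f)$:
$$\operatorname{tr}M-\|f\|^2M_{++},\qquad \operatorname{tr}M-\sum_k\frac{M_{k+}^2}{M_{++}},\qquad \sum_{kl}M_{kl}\log\frac{M_{kl}}{M_{++}f_kf_l},\qquad \sum_{kl}M_{kl}\log\frac{M_{kl}M_{++}}{M_{k+}M_{l+}} .$$
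The last two equal $\min_{x\ge0}\mathrm{KL}(M,xff^T)$ and $\min_{\mathbf w\ge0}\mathrm{KL}(M,\mathbf w\mathbf w^T)$. Take $F=F_0/\delta$ for the modularities and $F=F_0/\delta^2$ for the likelihoods. Differentiation gives the scores listed in Section 3.

*Condition (b).* Write $P=\mathbf 1\mathbf 1^T+\delta P^\circ$, where $P^\circ$ is bounded, and put $\mathbf v=S\mathbf 1$. The argument of $F_0$ in $\Phi$ is
$$(\mathbf v\mathbf v^T,\mathbf v)+\delta\,(SP^\circ S^T+X,\ y).$$
For $z$ near $z_0$, all coordinates are of order one along the segment from $(\mathbf v\mathbf v^T,\mathbf v)$ to this point. Each $F_0$ vanishes at $(\mathbf v\mathbf v^T,\mathbf v)$. The likelihoods are nonnegative, so their derivative along the segment also vanishes there. Taylor's formula with integral remainder cancels the factor $\delta^{-1}$ or $\delta^{-2}$. It expresses $\Phi$ as an integral of functions of $z$ whose derivatives are bounded uniformly in $\delta$.

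*Condition (a).* Write $H=H(\mathbf e)$. By (A.4), $\|M-H\|\le C\sqrt{\mathrm{KL}(M,H)}$. For the modularities, $F_0$ is Lipschitz in $M$ on nonnegative matrices, so $\omega(x)=C\sqrt x$ works.

For the likelihoods, let $H^\circ$ be the rank-one matrix attaining the minimum at $H$. Both $H_{kl}$ and $H^\circ_{kl}$ equal $v_kv_le^{O(\delta)}$. Hence, omitting empty groups,
$$F_0(M,f)-F_0(H,f)\le\mathrm{KL}(M,H^\circ)-\mathrm{KL}(H,H^\circ)=\mathrm{KL}(M,H)+\sum_{kl}(M_{kl}-H_{kl})\log\frac{H_{kl}}{H^\circ_{kl}}.$$
This is at most $C\delta\sqrt{\mathrm{KL}(M,H)}$, so the same $\omega$ works.

*Condition (∗) for the modularities.* We make the calculation of [18] quantitative. Let $\mathcal B_{ab}=P_{ab}-\bar P_a\bar P_b/P_0$ for NGM, and $\mathcal B_{ab}=P_{ab}-P_0$ for ERM. In both cases $\mathcal B_{aa}\ge\delta/C$; for NGM this follows from $\mathcal B\tilde\pi=0$. The population gap in $F_0$ equals
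$$\sum_a\mathcal B_{aa}\sum_{k\ne l}S_{ka}S_{la}+\sum_{a\ne b}(-\mathcal B_{ab})\sum_kS_{ka}S_{kb}.$$
Let $k(a)$ maximize $S_{ka}$, so that $S_{k(a)a}\ge\kappa/K$. If $k(\cdot)$ is a permutation, the first sum is at least $\delta\ell(\mathbf e)/C$. Otherwise the second sum is at least $\delta/C$.

*Condition (∗) for the likelihoods.* For DCBM, let the pair $(\alpha,\beta)$ have law $\tilde\pi_a\tilde\pi_bP_{ab}/P_0$. Obtain $(\alpha',\beta')$ by independently sending each coordinate from $a$ to $k$ with probability $S_{ka}/\tilde\pi_a$. Writing $\mathsf I$ for mutual information, the population gap in $F_0$ is
$$P_0\{\mathsf I(\alpha;\beta)-\mathsf I(\alpha';\beta')\}\ge P_0\,\mathsf I(\alpha;\beta\mid\alpha')\ge C^{-1}\sum_{ka}S_{ka}\|r_a-\bar r_k\|^2 .$$
Here $\bar r_k$ is the law of $\beta$ given $\alpha'=k$. The two steps use the data processing inequality and Pinsker's inequality.

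For BM, the gap is $\sum_{klab}S_{ka}S_{lb}\,\mathrm{kl}(P_{ab},H_{kl}/v_kv_l)$. Bound kl below by a multiple of the squared difference and apply Jensen's inequality in $l$. This gives the same lower bound, with $r_a$ replaced by the $a$th row of $P$ and with suitable vectors $\bar r_k$.

In either case, for each $k$ choose $a(k)$ minimizing $\|r_a-\bar r_k\|$. Every other $a$ is at distance at least $\kappa\delta/2$. So the gap is at least $C^{-1}\delta^2\sum_k\sum_{a\ne a(k)}S_{ka}$. The double sum is at least $\ell(\mathbf e)$ if $a(\cdot)$ is a permutation, and at least $\kappa$ otherwise. ∎

**Proof of Theorem 3.3.** (i) Here $Y_{ik}=(2/\delta)\sum_jA_{ij}\log(r_{kc_j}/r_{ac_j})$. For $0\le t\le2T$, put $x_j=(r_{kc_j}/r_{ac_j})^t-1=O(\delta)$. Then
$$\Lambda(\delta t/2)=\sum_j\log(1+p_{ij}x_j)=d_i\bar P_a\Big(\sum_lr_{al}^{1-t}r_{kl}^t-1\Big)+O(s_i\bar p_i).$$
The main term is convex and vanishes at $t=0$ and $t=1$. This proves the first claim.

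Since $\|r_a-r_k\|\asymp\delta$, we also have $J_i^\circ\asymp s_i$. As in Step 4, convergence of either sum to zero forces $\sigma\ge(\log n)/C$, and then only nodes with $s_i\le C\log n$ and $\theta_i\le C$ matter. For these nodes $\bar p_i\le C\rho\,\theta_{\max}\le C\sqrt\rho$. Hence $J_i-J_i^\circ=O(\sqrt\rho\log n)=O(1)$.

(ii) Under $\mathbb P'$, the edge probabilities at $i$ are $p'_{ij}=p_{ij}r_{kc_j}/r_{ac_j}$ for $j\ne i$, and $p'_{ii}=p_{ii}e^{O(\delta)}$. All of them are at most $C/\sigma$. Let $\mathcal L=\log(d\mathbb P'/d\mathbb P)$. Uniformly for $t\in[0,1]$,
$$-\log\mathbb Ee^{t\mathcal L}=\sum_j\big\{(1-t)p_{ij}+tp'_{ij}-p_{ij}^{1-t}(p'_{ij})^t\big\}+O(s_i\bar p_i).$$
The sum equals $d_i\bar P_a(1-\sum_lr_{al}^{1-t}r_{kl}^t)+O(1)$, and $s_i\bar p_i\le\theta_i$. By (i), the maximum $J'$ of the left side over $t\in[0,1]$ satisfies $J'\le J_i+C(1+\theta_i)$.

Let $\mathbb P^*$ be the law tilted by $e^{t\mathcal L}$ at the maximizing $t$, which lies in $(0,1)$. Under $\mathbb P^*$, the variable $\mathcal L$ is a sum of independent bounded terms, with mean zero and variance at most $Cs_i$. Use Chebyshev's inequality when the variance is bounded, and Berry–Esseen otherwise. This gives $\mathbb P^*(|\mathcal L|\le C)\ge1/(C\sqrt{1+s_i})$. The two error probabilities of any test therefore sum to at least
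$$\mathbb E\min(1,e^{\mathcal L})\ge e^{-J'}\,\mathbb E^*e^{-|\mathcal L|}\ge e^{-C(1+\theta_i)}q_i .\qquad∎$$
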